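# The Threshold for Adversarially Robust Reconstruction on Trees with General Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the broadcast model, a label spreads from the root of a $d$-ary tree through a Markov channel, and the task is to recover it from the leaves. Whether recovery survives strong random noise at the leaves is decided by the second eigenvalue of the channel. No corresponding criterion has been published for an adversary who controls a small random set of leaves. We give one for weak channels on any finite alphabet, at large degree. Each vertex poses a Gaussian mixture classification problem, and an adversary who shifts the class centroids at one level alters the class proportions at the next. We show that the threshold is determined by the growth rate of an explicit min-max operator that describes this feedback. Below the threshold, every positive corruption rate erases the root. Above it, a recursive classifier is robust at every depth. We evaluate the threshold in closed form for Potts channels with arbitrary class proportions. Balanced classes maximize it for two states, but are a strict local minimum for three or more. Neither the spectrum nor the pairwise Chernoff informations determine the threshold, although for generic channels the latter do so up to a sharp factor of two.

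## 1. Introduction

Broadcasting on trees is a basic model of inference with hierarchical latent variables, and it underlies the theory of community detection and phylogenetic reconstruction. If the channel has second eigenvalue $\lambda$ and $d|\lambda|^2>1$, the leaves retain information about the root at every depth (Kesten & Stigum, 1966). For the binary symmetric channel this condition is also necessary (see Evans et al., 2000).

The effect of random errors at the leaves is well understood. Janson & Mossel (2004) showed for general channels that $d|\lambda|^2=1$ is the threshold for reconstruction under arbitrarily strong independent noise. In the binary symmetric case, such noise does not even change the limiting accuracy (Mossel et al., 2016; Yu & Polyanskiy, 2022). Lee (2026) studies the accuracy question for growing alphabets.

Less is known about adversarial errors. Moitra et al. (2016) showed that a monotone adversary can move the reconstruction threshold, and analyzed recursive majority as a defense. An adversary who chooses where to corrupt can hide the root by changing a vanishing fraction of the leaves (Hopkins & Li, 2024), which is an obstacle in robust community detection (Hopkins et al., 2026).

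The work nearest to ours is that of Hopkins & Li (2024). They introduced the *semirandom* adversary, who may overwrite a random $\rho$-fraction of the leaves after seeing all of them. For the binary symmetric channel, they proved that belief propagation withstands this adversary when $d\lambda^2>C\log\frac{d}{1-\lambda}$, and asked whether the adversary really moves the threshold. Their impossibility result requires $\rho$ of order $\lambda$, and they do not treat other channels.

We solve the general form of this problem at large degree. **For any number of states, any class proportions and any arrangement of distinct centroids, we locate the threshold with its exact leading constant** (Theorem 4). The main difficulty appears with three or more states. The adversary's ability to confuse one pair of states helps it confuse other pairs at the next level, so the answer is a nonlinear eigenvalue instead of a distance between rows of the channel.

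Our starting point is the analysis of Gaussian mixtures by Mousavi Hosseini et al. (2021). Building on Bhagoji et al. (2019) and Dan et al. (2020), they replace the adversary by a least favorable shift of the centroids, and study how this shift interacts with class imbalance. On a tree, the state of a vertex is visible only as a slight class imbalance among its children, so this interaction can be iterated. To control the iteration we use flows and congestion, as in the analysis of Markov chains (Sinclair, 1992), and ideas from nonlinear Perron–Frobenius theory (Nussbaum, 1986; Gaubert & Gunawardena, 2004). The proofs rely only on textbook results.

## 2. Preliminaries and Notation

Fix $q\ge2$ and a probability vector $\pi$ on $[q]$ with positive entries. Let
$$\mathbb R^q_0=\Big\{x\in\mathbb R^q:\sum_ix_i=0\Big\},\qquad \|x\|^2=\sum_i\frac{x_i^2}{\pi_i}.$$
Fix distinct *centroids* $\mu_1,\dots,\mu_q\in\mathbb R^q_0$. The channel $M$ has rows
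$$M_a=\pi+\theta\mu_a,\qquad \theta=\sqrt{\frac{\ln d}{d}}.\tag{1}$$
We take $d$ large enough that $\pi/2\le M_a\le2\pi$. For example, let $A$ be any stochastic matrix with distinct rows. The channel that applies $A$ with probability $\lambda$ and otherwise resamples from $\pi$ has the form (1) when $d\lambda^2=\beta\ln d$, with $\mu_a=\sqrt\beta(A_a-\pi)$.

The root of a $d$-ary tree of depth $t$ receives a state from $\pi$. The children of a vertex $v$ with state $\sigma_v=a$ receive independent states from $M_a$. We write $y$ for the vector of leaf states.

A random set $S$ contains each leaf independently with probability $\rho$. A *$\rho$-semirandom adversary* sees $(y,S)$ and outputs a vector $\tilde y$ that agrees with $y$ outside $S$. We call such vectors *admissible*. The estimator sees only $\tilde y$.

The following two properties of $(\pi,\mu)$ are required to hold for all $d\ge d_0(\pi,\mu)$.

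- The model is **erasable** if, for every $\rho>0$, there are adversaries for which the total variation distance between the laws of $\tilde y$ under any two root states tends to zero as $t\to\infty$.
- The model is **robust** if there are constants $c_0,C>0$ and a partition of $[q]$ into at least two blocks, all independent of $d$, with the following property. For $\rho\le d^{-C}$ and every $t$, some randomized estimator returns the block of the root on all admissible $\tilde y$ simultaneously, with probability at least $1-d^{-c_0}$ under each root state.

In the first definition the degree stays fixed while the depth grows, and $\rho$ may be arbitrarily small relative to $d$. Finally, define
$$U(x)=\min_a\tfrac12\|x-\mu_a\|^2.$$

## 3. Warm-up: Two States

We begin with an informal calculation, which the proofs do not use. Let $n$ be the histogram of the children's states at a vertex, and let $x=(n/d-\pi)/\theta$. Then $x$ approximately follows a Gaussian mixture with centroids $\mu_a$ and density roughly $d^{-U(x)}$.

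Suppose the adversary can disguise a fraction $u$ of the subtrees of height $h$ as subtrees of the other state. One level higher, it can then shift $x$ by about $u\sqrt d$ standard deviations. To alter the class proportions at that level, it must carry mass across the valley between the two centroids. It can therefore disguise a fraction of about
$$u\cdot d^{\,1/2-\|\mu_1-\mu_2\|^2/8}$$
of the subtrees of height $h+1$. Its power grows with the height exactly when the exponent is positive. The next proposition confirms this, and is the case $q=2$ of Theorem 5.

**Proposition 1.** *For $q=2$, the model is erasable if $\|\mu_1-\mu_2\|<2$ and robust if $\|\mu_1-\mu_2\|>2$.*

For the symmetric channel this places the threshold at $d\lambda^2\sim\ln d$, so the adversary of Hopkins and Li does move it.

With more states, a single number $u$ no longer describes the adversary. Confusing states $i$ and $j$ moves the histogram only in the direction $e_i-e_j$. If this pair is especially easy to confuse, the adversary can cross deeper valleys in that direction than in others.

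## 4. The Threshold for General Channels

We assign a price to each pair of states. A price $c(i,j)$ means that the fraction of subtrees that can be exchanged between $i$ and $j$ is proportional to $d^{-c(i,j)}$.

**Definition 2.** A *price* is a symmetric function $c(i,j)\in[-\infty,\infty)$ of pairs $i\ne j$. A *route* is a finite polygonal path in $\mathbb R^q_0$ in which each segment is parallel to some $e_i-e_j$. Its *cost* is the maximum of $c(i,j)+U(z)$ over its segments and the points $z$ on them, where $e_i-e_j$ is the direction of the segment. Define
$$(Tc)(a,b)=\inf\{\text{cost of a route from }\mu_a\text{ to }\mu_b\}.$$
Starting from the zero price, let
$$m_h=\max_{a\ne b}\,(T^h0)(a,b),\qquad \chi=\lim_{h\to\infty}\frac{m_h}{h}.$$

We use the convention $c(a,a)=-\infty$, and call $c$ *ultrametric* if $c(a,b)\le\max\{c(a,a'),c(a',b)\}$ for all $a,a',b$. The following proposition, proved in Appendix A, provides certificates for bounding $\chi$. It is a version of the Collatz–Wielandt principle.

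**Proposition 3.** *The limit $\chi$ exists, is positive, and equals $\inf_{h\ge1}m_h/h$. Multiplying all centroids by $\pm\sqrt\beta$ multiplies $\chi$ by $\beta$. Moreover:*

1. *If $c$ is finite and $Tc\le c+s$, then $\chi\le s$.*
2. *If $c\not\equiv-\infty$ and $Tc\ge c+s$, then $\chi\ge s$.*
3. *For each $s<\chi$, there is an ultrametric price with $\max c=0$ and $Tc\ge c+s$.*

We can now state the main result. Its two parts are proved in Appendices B and C.

**Theorem 4.** *For every $q$, every positive $\pi$ and all distinct centroids:*

*(a) if $\chi<1/2$, the model is erasable;*

*(b) if $\chi>1/2$, the model is robust.*

*Remark.* For the channel $\lambda A+(1-\lambda)\mathbf 1\pi^{\mathsf T}$, the threshold is therefore $d\lambda^2\sim(\ln d)/(2\chi_A)$, where $\chi_A$ is computed from the centroids $A_a-\pi$. The estimator in (b) is recursive and passes one of $q$ symbols along each edge.

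### 4.1. Class Imbalance

Consider the Potts channel with class proportions $\pi$, which is $M=\lambda I+(1-\lambda)\mathbf 1\pi^{\mathsf T}$. Order the states so that $\pi_1\ge\dots\ge\pi_q$, and write $\bar\pi_k=\pi_1+\dots+\pi_k$. The next theorem is proved in Appendix D.

**Theorem 5.** *Let $d\lambda^2=\beta\ln d$ with $\beta>0$ fixed, and define*
$$\beta^*(\pi)=4\min_{1\le k<q}\frac{\bar\pi_k\,\pi_{k+1}}{\bar\pi_{k+1}}.\tag{2}$$
*The Potts channel is erasable if $\beta<\beta^*(\pi)$ and robust if $\beta>\beta^*(\pi)$. The uniform distribution has $\beta^*=2/q$. It is the global maximizer of $\beta^*$ when $q=2$, and a strict local minimizer when $q\ge3$.*

The formula reflects a cascade. The adversary first confuses the two most common states, and then absorbs the others in decreasing order of frequency. The estimator succeeds if any step of the cascade fails. More precisely, if $\beta$ exceeds the $k$-th term of (2), it recovers the partition $\{1,\dots,k\},\{k+1\},\dots,\{q\}$.

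*Remark.* For fixed $q$ and $\lambda$, all these channels have the same spectrum, so no spectral criterion like that of Janson and Mossel can hold. The dependence on imbalance is also not monotone. For $q=3$, the threshold is $2/3$ at the uniform distribution, rises to $3/4$ at $(\frac38,\frac38,\frac14)$, and tends to zero as $\pi_3\to0$. Mousavi Hosseini et al. (2021) found a local minimum at balance for a different quantity, the natural error of the optimal robust classifier.

### 4.2. Lower and Upper Bounds from Chernoff Information

The Chernoff information between $M_a^{\otimes d}$ and $M_b^{\otimes d}$ is $(\frac18\|\mu_a-\mu_b\|^2+o(1))\ln d$. The warm-up suggests that only the best separated split of the states should matter, through
$$\Delta=\max_{\emptyset\ne I\subsetneq[q]}\ \min_{a\in I,\,b\notin I}\tfrac18\|\mu_a-\mu_b\|^2.$$
Call the centroids *generic* if, for all $a\ne b$, no nonempty proper subset of the coordinates of $\mu_a-\mu_b$ sums to zero. This excludes finitely many hyperplanes. The next theorem, proved in Appendix E, shows how far the suggestion is correct.

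**Theorem 6.** *We always have $\chi\le\Delta$. For generic centroids,*
$$\Delta/2\le\chi\le\Delta,$$
*and the partition in Theorem 4(b) can be taken to consist of singletons. Both constants are sharp. For $q=3$ and uniform $\pi$, there are pairs of generic configurations with identical pairwise distances whose ratios $\chi/\Delta$ are arbitrarily close to $1/2$ and to $1$, respectively.*

*Remark.* For generic channels the transition is thus all or nothing. On one side no information about the root survives, and on the other its exact state is recovered with probability $1-d^{-c_0}$.

## 5. Conclusion

We determined when the root of a tree can be recovered against a semirandom adversary, for weak channels on any finite alphabet. The criterion is the growth rate of an operator that records how shifts of centroids and changes of class proportions reinforce each other.

The results concern the leading constant at large degree, with $q$ and $\pi$ fixed, and do not cover $\chi=1/2$. We have not optimized the tolerated corruption rate, which is smaller than the rate Hopkins and Li obtain in their binary regime. For non-generic channels, the finest recoverable partition remains open. It would also be interesting to let $q$ grow, since the value $(2/q)\ln d$ falls below the Kesten–Stigum bound once $q>2\ln d$.

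# Appendices

Constants $C$ and terms $o(1)$, which refer to $d\to\infty$, may depend on $\pi$, $\mu$ and parameters chosen from them. They never depend on $\rho$ or on the height.

## A. Proof of Proposition 3

The operator $T$ is monotone and satisfies $T(c+s)=Tc+s$. Concatenating routes shows that $Tc$ is ultrametric.

Let $r$ be the smallest distance between centroids. Every route from $\mu_a$ to another centroid contains a point at distance $r/2$ from $\mu_a$, so $T0\ge r^2/8$. Hence $m_h$ is nondecreasing and $m_h\ge hr^2/8$. Since $T^h0\le m_h$, we have $m_{h+k}\le m_h+m_k$, and Fekete's lemma gives the first assertion. The scaling assertion follows by scaling routes.

For item 1, $T^h0\le T^h(c-\min c)\le c-\min c+hs$. For item 2, $T^h0\ge T^h(c-\max c)\ge c-\max c+hs$.

For item 3, define
$$c_n=\max_{0\le h\le n}(T^h0-hs),\qquad b_n=\max c_n.\tag{3}$$
Each $c_n$ is ultrametric, and $b_n\to\infty$ because $s<\chi$. Monotonicity gives $c_n\le\max\{0,Tc_n-s\}$. Along a subsequence, $c_n-b_n$ converges in $[-\infty,0]$ to an ultrametric price $c$ with $\max c=0$.

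If $c(a,b)$ is finite, then $c_n(a,b)>0$ for large $n$ in the subsequence. Every route from $\mu_a$ to $\mu_b$ then costs at least $c_n(a,b)-b_n+s$ under the price $c_n-b_n$. Passing to the limit for each fixed route gives $(Tc)(a,b)\ge c(a,b)+s$. For the other pairs the inequality is trivial. ∎

## B. Proof of Theorem 4(a)

We introduce a norm that measures how hard it is to turn one leaf distribution into another. We show that the distances between root states decay in this norm, and then construct the attack.

Choose $H$ and $\eta>0$ with $m_H+4H\eta<H/2$, and an integer $p\ge\max\{2,1/\eta\}$. For every $0\le j<H$ and $a\ne b$, fix a route from $\mu_a$ to $\mu_b$ whose cost under $T^j0$ is at most $(T^{j+1}0)(a,b)+\eta$. Let $\mathcal K$ be the union of these finitely many routes. Fix $\kappa$ so that $\pi+x/\kappa$ is a probability vector for all $x\in\mathcal K$, and set $\tau=\kappa\theta$.

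### B.1. The congestion norm

Let $P^h_a$ be the law of the leaves at height $h\ge1$ given root state $a$. Put
$$R^h=\sum_i\pi_iP^h_i,\qquad Q^h_a=\sum_iM_{ai}P^h_i.$$
Then $P_a^{h+1}=(Q^h_a)^{\otimes d}$ and $Q^h_a\ge R^h/2$. We omit $h$ when it is clear.

For a signed measure $J$, write $\|J\|_R=\|J/R\|_{L^p(R)}$. This norm is multiplicative over products. By Jensen's inequality, it does not increase when both measures are replaced by their marginals.

A *flow* for a signed measure $\nu$ of total mass zero is a decomposition $\nu=\sum_\ell J_\ell$, indexed by the leaves, in which $\sum_{y_\ell}J_\ell(y)=0$ for every value of the other coordinates. Flows exist, as one sees by averaging out one coordinate at a time. Define the norm
$$N_h(\nu)=\min_{\text{flows}}\Big(\sum_\ell\|J_\ell\|_{R^h}^p\Big)^{1/p},\qquad\text{and let}\quad K_h=\max_{a,b}N_h(P^h_a-P^h_b).$$
We write $\nu\otimes_kB$ for the product with $\nu$ on the $k$-th subtree and $B$ on the other $d-1$ subtrees.

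**Lemma 7.** *If $\|B_k\|_{Q_a^{\otimes(d-1)}}\le A$ for some state $a$ and all $k\in[d]$, then*
$$N_{h+1}\Big(\sum_k\nu\otimes_kB_k\Big)\le Cd^{\eta}A\,N_h(\nu).$$

*Proof.* If $(J_\ell)$ is a flow for $\nu$, then $(J_\ell\otimes_kB_k)_{k,\ell}$ is a flow for the sum. Since $R^{h+1}\ge\frac{\pi_a}2R^h\otimes_kQ_a^{\otimes(d-1)}$, each term has norm at most $(2/\pi_a)A\|J_\ell\|_{R^h}$. Sum the $p$-th powers and use $1/p\le\eta$. ∎

### B.2. Shifting a centroid

For a probability law $\Gamma$ on the leaves at height $h$, generate $d$ children independently as follows. With probability $\tau$, a child is *marked* and its leaves are drawn from $\Gamma$. Otherwise it receives a state $i\sim\pi$ and leaves drawn from $P_i$.

Let $w=\sqrt d\,(\ln d)^{1/4}$. Let $G$ be the event that, for each $i$, the number of unmarked children of state $i$ is within $w$ of $d(1-\tau)\pi_i$. Its probability does not depend on $\Gamma$, and Hoeffding's inequality gives
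$$\mathbb P(G^c)\le2q\,e^{-2\sqrt{\ln d}}.\tag{4}$$
Let $B[\Gamma]$ be the law of all the leaves conditioned on $G$.

A family of probability laws $\tilde P=(\tilde P_i)_{i\in[q]}$ is a *$\delta$-surrogate* if $\mathbb E_{P_i}(\tilde P_i/P_i)^{2p}\le1+\delta$ for all $i$. For $x\in\mathcal K$, put
$$\Gamma(x,\tilde P)=\sum_i(\pi_i+x_i/\kappa)\tilde P_i.$$
We regard the index $i$ in this mixture as the state of the marked child. Before conditioning on $G$, and with the marks forgotten, each child then has state law $\pi+\theta x$. Given state $i$, its leaves have law $(1-t_i)P_i+t_i\tilde P_i$, where $0\le t_i\le C\theta$.

Compare this with the *reference law*, under which states have law $M_a$ and leaves have law $P_i$ given state $i$. For $d$ or $d-1$ children, the likelihood ratio is $L=L_1L_2$, where $L_1$ is the ratio for the states and $L_2$ is the ratio for the leaves given the states.

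Let $g_i=\tilde P_i/P_i$. Under $P_i$, its moments of order $0$ and $1$ equal one, and those of order $2,\dots,2p$ are at most $1+\delta$. The binomial theorem gives $\mathbb E_{P_i}(1-t_i+t_ig_i)^{2p}\le1+(2p)^2t_i^2\delta$. Hence, under the reference law,
$$\mathbb E[L_2^{2p}\mid\text{states}]\le e^{C\delta\ln d},\qquad \mathbb E L_1^{2p}\le(1+C\theta^2)^d\le d^C.\tag{5}$$
The second bound holds because each factor of $L_1$ has mean one and equals $1+O(\theta)$.

**Lemma 8.** *Let $\delta\ln d\le1$. Suppose that $\Gamma_u=\Gamma(x_u,\tilde P^u)$ is affine in $u\in[0,1]$, where $x_u\in\mathcal K$ and each $\tilde P^u$ is a $\delta$-surrogate. Then*
$$N_{h+1}(B[\Gamma_1]-B[\Gamma_0])\le d^{\,\sup_uU(x_u)-1/2+\eta+o(1)}\,N_h(\Gamma_1-\Gamma_0).$$

*Proof.* The event $G$ depends only on the unmarked children, so the product rule gives
$$\frac{\partial}{\partial u}B[\Gamma_u]=\frac{\tau}{\mathbb P(G)}\sum_k(\Gamma_1-\Gamma_0)\otimes_kB_k.$$
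Here $B_k$ is the sub-probability law of the leaves of the other $d-1$ children, restricted to $G$. Fix $u$, write $x=x_u$, and let $\mu_a$ be a centroid nearest to $x$. Since $\tau=d^{-1/2+o(1)}$, Lemma 7 and integration over $u$ reduce the claim to
$$\|B_k\|_{Q_a^{\otimes(d-1)}}\le d^{U(x)+o(1)}.\tag{6}$$

Let $G'$ be the event that, for each $i$, the total number of these children with state $i$ is within $2w$ of $d(\pi_i+\theta x_i)$. On $G'$,
$$\ln L_1=d\,\mathrm{KL}(\pi+\theta x\,\|\,M_a)+O(w\theta)=(U(x)+o(1))\ln d.$$
Together with (5), this gives $\|L\mathbf 1_{G'}\|_p\le d^{U(x)+o(1)}$ under the reference law.

On $G\setminus G'$, the number of marked children of some state differs from its mean by at least $w-1$. That mean is $O(\sqrt{d\ln d})$. By Bernstein's inequality, this event has probability at most $e^{-\sqrt d/C}$ in the marked construction. Let $\psi\in[0,1]$ be its conditional probability given the states and leaves. Under the reference law, Cauchy–Schwarz and (5) give
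$$\mathbb E(L\psi)^p\le\mathbb E L^p\psi\le(\mathbb EL^{2p-1})^{1/2}(\mathbb EL\psi)^{1/2}\le d^Ce^{-\sqrt d/(2C)}=o(1).$$
The law of the states and leaves restricted to $G$ has density at most $L(\mathbf 1_{G'}+\psi)$. Passing to the marginal on the leaves proves (6). ∎

The next lemma shows that the conditioning on $G$ is cheap to undo.

**Lemma 9.** $N_{h+1}\big(B[\Gamma(\mu_a,P^h)]-P_a^{h+1}\big)\le Cd^{-1/2+\eta}K_h$.

*Proof.* Here the children's states $\sigma=(\sigma_1,\dots,\sigma_d)$ are i.i.d. from $M_a$ before conditioning, and the leaves are independent of the marks given $\sigma$. The difference of the two laws is therefore
$$\mathbb E\Big[\varphi(\sigma)\bigotimes_kP_{\sigma_k}\Big],\qquad\varphi(\sigma)=\frac{\mathbb P(G\mid\sigma)}{\mathbb P(G)}-1.$$
The function $\varphi$ is symmetric, has mean zero, and satisfies $|\varphi|\le1$.

Reveal the states one at a time. When $r$ states remain, their histogram $n$ is multinomial, and learning that the next state is $i$ multiplies its law by $n_i/(rM_{ai})$. The corresponding martingale increment of $\varphi$ is thus at most $\mathbb E|n_i/(rM_{ai})-1|\le C/\sqrt r$ in absolute value. Averaging over the $d$ cyclic orders gives $\varphi=\sum_k\varphi_k$, where $|\varphi_k|\le C/\sqrt d$ and $\varphi_k$ has mean zero in $\sigma_k$ for all values of the other states.

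Define
$$B_{k,i}=\mathbb E\Big[\mathbf 1_{\sigma_k=i}\,\varphi_k(\sigma)\bigotimes_{j\ne k}P_{\sigma_j}\Big].$$
Then $\sum_iB_{k,i}=0$ and $|B_{k,i}|\le Cd^{-1/2}Q_a^{\otimes(d-1)}$. The difference of the two laws equals $\sum_i\sum_k(P_i-P_1)\otimes_kB_{k,i}$, and Lemma 7 applies for each $i$. ∎

### B.3. Iterating over levels

**Lemma 10.** *For every sufficiently large $d$, we have $K_h\to0$ as $h\to\infty$.*

*Proof.* Fix $h$. Define families $\tilde P^j$ at heights $h+j$, for $0\le j\le H$, by
$$\tilde P^0=P^h,\qquad\tilde P^{j+1}_a=B[\Gamma(\mu_a,\tilde P^j)].$$
At $x=\mu_a$ we have $L_1=1$. By (5), $\tilde P^j$ is a $\delta_j$-surrogate with $\delta_0=0$ and
$$1+\delta_{j+1}\le\mathbb P(G)^{-2p}e^{C\delta_j\ln d}.$$
By (4) and induction, $\delta_j\le(C\ln d)^je^{-2\sqrt{\ln d}}$. In particular, $\delta_j\ln d\le1$ for all $j\le H$ when $d$ is large.

Let $\gamma=d^{-1/2+3\eta}$. We prove by induction on $j\le H$ that, for all $a$ and $b\ne a$,
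$$N_{h+j}(\tilde P^j_a-\tilde P^j_b)\le K_h\gamma^jd^{(T^j0)(a,b)},\tag{7}$$
$$N_{h+j}(\tilde P^j_a-P^{h+j}_a)\le K_h\gamma^jd^{m_j}.\tag{8}$$
Both hold for $j=0$, and together they imply
$$K_{h+j}\le3K_h\gamma^jd^{m_j}.\tag{9}$$

To obtain (7) at $j+1$, move $x$ along the route chosen for $(j,a,b)$, keeping $\tilde P^j$ fixed. On a segment of direction $e_i-e_{i'}$, the law $\Gamma(x,\tilde P^j)$ changes by a bounded multiple of $\tilde P^j_i-\tilde P^j_{i'}$. On that segment,
$$U(x)+(T^j0)(i,i')\le(T^{j+1}0)(a,b)+\eta.$$
By Lemma 8 and (7), the segment contributes at most
$$K_h\gamma^j\,d^{(T^{j+1}0)(a,b)-1/2+2\eta+o(1)}.$$
The number of segments does not depend on $d$, so (7) follows.

To obtain (8) at $j+1$, keep $x=\mu_a$ and interpolate linearly from $\tilde P^j$ to $P^{h+j}$. The intermediate families are $\delta_j$-surrogates by convexity, and $U(\mu_a)=0$. Apply Lemma 8 with (8), and then Lemma 9 with (9). The total is at most $K_h\gamma^jd^{m_j-1/2+\eta+o(1)}$, which suffices because $m_j\le m_{j+1}$.

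At $j=H$, (9) gives $K_{h+H}\le3d^{-H\eta}K_h\le K_h/2$. This holds for every $h$, which proves the lemma. ∎

### B.4. The attack

**Lemma 11.** *For each $a$, some $\rho$-semirandom adversary turns a sample from $Q^h_a$ into a sample whose law is within $C\rho^{1-p}K_h^p$ of $R^h$ in total variation.*

*Proof.* Since $R-Q_a=-\theta\sum_i\mu_{ai}(P_i-P_1)$, this measure has a flow with $\sum_\ell\|J_\ell\|_R^p\le CK_h^p$. For $y,y'$ that differ only at leaf $\ell$, put
$$F(y,y')=\tfrac1q\big(J_\ell(y')-J_\ell(y)\big)_+.$$
The net flux of $F$ into $y'$ is $\sum_\ell J_\ell(y')=(R-Q_a)(y')$.

Let $Q_{a,u}=(1-u)Q_a+uR$, which is at least $R/2$. Consider the Markov chain on the time interval $[0,1]$ that starts from $Q_a$ and jumps at rates $F(y,y')/Q_{a,u}(y)$. The laws $Q_{a,u}$ solve its forward equation, so its final law is $R$.

Now cap every rate at $\rho/q$. The capped and uncapped chains can be coupled until the latter makes a jump from the excess rate. The probability of such a jump is at most
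$$\sum_{y,y'}\Big(F(y,y')-\frac{\rho R(y)}{2q}\Big)_+\le C\rho^{1-p}\sum_{y,y'}F(y,y')^pR(y)^{1-p}\le C\rho^{1-p}K_h^p.$$
The first step uses $(f-g)_+\le f^pg^{1-p}$. The second uses that changing one leaf changes $R$ by a bounded factor, since the entries of $M$ are bounded below.

The capped chain can be driven by independent Poisson clocks of rate $\rho$, one for each leaf. Each clock rings with probability $1-e^{-\rho}\le\rho$. The adversary thins $S$ to this density, draws the retained clocks conditioned to ring, and runs the chain. Only leaves in $S$ change. ∎

It remains to remove the adversary's knowledge of $a$. Given the leaves $y$ at depth $t$, the adversary samples states $\sigma'$ at depth $k$ from their conditional law. The pair $(\sigma',y)$ has the same law as the true states at depths $k$ and $t$. Given $\sigma'$, the subtrees rooted at depth $k+1$ are therefore independent, with laws $Q^{t-k-1}_a$ for known values of $a$.

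Apply Lemma 11 to each of these subtrees. Conditionally on $\sigma'$, the law of $\tilde y$ is then within
$$\varepsilon_{k,t}=Cd^{k+1}\rho^{1-p}K_{t-k-1}^p$$
of a law $\Lambda$ that does not depend on $\sigma'$.

Fix a root state $b$, and let $X_j$ be its posterior probability given the states at depth $j$. The root is independent of $\tilde y$ given $y$, so $\mathbb P(\text{root}=b,\ \tilde y\in A)=\mathbb E[X_t(y)\mathbf 1_A(\tilde y)]$ for every set $A$. Replacing $X_t(y)$ by $X_k(\sigma')$ gives
$$\big|\mathbb P(\text{root}=b,\ \tilde y\in A)-\pi_b\Lambda(A)\big|\le\mathbb E|X_t-X_k|+\varepsilon_{k,t}.$$
By the Markov property, $(X_j)$ is a reverse martingale, so it converges in $L^1$. By Lemma 10, we can let $k=k(t)\to\infty$ slowly enough that $\varepsilon_{k,t}\to0$. Both terms then vanish. ∎

## C. Proof of Theorem 4(b)

By Proposition 3, there are $s>1/2$, $\eta>0$ and an ultrametric price $c$ with
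$$\max c=0,\qquad Tc\ge c+s+\eta.\tag{10}$$
The relation $c(a,b)=-\infty$ partitions $[q]$ into at least two blocks. We show that this partition can be recovered, for any ultrametric $c$ satisfying (10). We call the finite values of $c$ *levels*, and write $\alpha_*\le0$ for the smallest level.

### C.1. The classifier at one vertex

A point $z$ on a segment of direction $e_i-e_j$ is *free at level $\alpha$* if $c(i,j)+U(z)\le\alpha+s$. Let $D_\alpha(x,x')$ be the infimum, over routes from $x$ to $x'$, of the length of the part that is not free. This is a pseudometric, and $D_\alpha(x,x')\le C\|x-x'\|$.

**Lemma 12.** *If $c(a,b)\ge\alpha$, then $D_\alpha(\mu_a,\mu_b)>0$.*

*Proof.* Suppose there are routes whose non-free part has arbitrarily small length $\varepsilon$. Since $U$ is piecewise quadratic, this part consists of finitely many intervals. Delete them and translate the remaining pieces so that they join up, starting from $\mu_a$. Each point moves by at most $\varepsilon$.

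The new route lies in $\mu_a+V$, where
$$V=\operatorname{span}\{e_i-e_j:c(i,j)\le\alpha+s\},$$
and it ends within $\varepsilon$ of $\mu_b$. Letting $\varepsilon\to0$ shows that $\mu_b-\mu_a\in V$. We can therefore complete the route within distance $C\varepsilon$ of $\mu_b$, using directions of price at most $\alpha+s$.

The free pieces of finite price lie in a fixed bounded set, and $U$ is locally Lipschitz. The completed route thus costs at most $\alpha+s+O(\varepsilon)$, which contradicts (10). ∎

Choose $r>0$ so that all the distances in Lemma 12 are at least $4r$. For $x\in\mathbb R^q_0$ and $\xi\in[r,2r]$, say that $a$ *passes at level $\alpha$* if $D_\alpha(\mu_a,x)\le\xi$. Define $\Psi(x,\xi)\in[q]$ as follows.

1. Start with $I=[q]$.
2. Go through the levels $\alpha$ in decreasing order. Select the smallest $a\in I$ that passes at level $\alpha$, or the smallest $a\in I$ if none passes. Replace $I$ by $\{b:c(a,b)<\alpha\}$.
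3. Return the element of $I$ whose centroid is nearest to $x$, breaking ties by index.

The sets $I$ are nested because $c$ is ultrametric. The classifier has two properties.

**Accuracy.** There is $r_0>0$ such that $\|x-\mu_b\|\le r_0$ implies $\Psi(x,\xi)=b$. Indeed, for small $r_0$ we have $D_\alpha(\mu_b,x)\le r$. So $b$ passes at every level $\alpha$, while every $a$ with $c(a,b)\ge\alpha$ fails. Thus $b$ stays in $I$ and is returned.

**Stability.** If $x$ and $\tilde x$ give the same outcomes in all tests at levels at least $\alpha$, then $c(\Psi(x,\xi),\Psi(\tilde x,\xi))<\alpha$. This holds because both runs have the same set $I$ after level $\alpha$.

### C.2. The recursive estimator

Each leaf reports its observed state. Let $W_h(a,b)$ be the probability, on uncorrupted data, that a vertex of height $h$ and state $a$ reports $b$. In particular, $W_0$ is the identity. A vertex $v$ of height $h+1$ forms the histogram $n$ of its children's reports, and reports
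$$Y_v=\Psi(x,\xi_v),\qquad x=\frac{n/d-\pi W_h}{\theta}.$$
The $\xi_v$ are independent and uniform on $[r,2r]$.

Suppose that $W_h$ is within $1/\ln d$ of the identity, entrywise. Given $\sigma_v=a$, the uncorrupted reports are i.i.d. with law $M_aW_h=\pi+o(1)$, and $\mathbb Ex=\mu_aW_h=\mu_a+o(1)$. For a unit vector $z\in\mathbb R^q_0$, the function $i\mapsto z_i/\pi_i$ is bounded and has variance $1+o(1)$ under this law. Bernstein's inequality and a union bound over an arbitrarily fine fixed net of unit vectors give
$$\mathbb P\big(\tfrac12\|x-\mu_a\|^2\ge b\mid\sigma_v=a\big)\le d^{-b+o(1)},\tag{11}$$
uniformly for $b$ in bounded sets. The bound is trivial for $b\le0$.

By accuracy, $1-W_{h+1}(a,a)\le d^{-r_0^2/4}$ for large $d$. By induction, this error bound and (11) hold at every height.

### C.3. The effect of the adversary

Let $Y_v$ be the uncorrupted report, and let $\tilde Y_v$ be the report on $\tilde y$, computed with the same $\xi$'s. Let $Z_v$ be the maximum of $c(Y_v,\tilde Y_v)$ over all admissible $\tilde y$. It depends only on the subtree of $v$. For $v$ of height $h$, define
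$$u_h=\max_{a,\alpha}\ d^{\alpha}\,\mathbb P(Z_v\ge\alpha\mid\sigma_v=a),$$
where $\alpha$ ranges over the levels. Then $u_0\le\rho$.

Consider $v$ of height $h+1$, fix a level $\alpha$, and condition on $\sigma_v=a$. The subtrees of its children are independent. Call a child $k$ *unstable* if $Z_k>-\infty$. Any change in the report of a stable child moves $x$ in a direction of price $-\infty$, which affects no test. So $Z_v=-\infty$ if all children are stable. The probability that at least two are unstable is at most $(d^{1-\alpha_*}u_h)^2$.

Suppose that only child $k$ is unstable, with $Z_k=\alpha'$. Every corrupted value $\tilde x$ is reached from $x$ by at most one step of length at most $C/\sqrt d$ and price at most $\alpha'$, followed by moves of price $-\infty$. By stability, $Z_v\ge\alpha$ requires a changed test at some level at least $\alpha$. This requires both of the following events.

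1. *The step contains a point $z$ with $U(z)>\alpha+s-\alpha'$.* Let $x'$ be $x$ with child $k$ replaced by an independent copy. Then $\|x'-z\|\le C/\sqrt d$, so $\frac12\|x'-\mu_a\|^2\ge\alpha+s-\alpha'-o(1)$. This last event is independent of $Z_k$, and by (11) it has probability at most $d^{-(\alpha+s-\alpha')+o(1)}$.
2. *The threshold $\xi_v$ lies within $C/\sqrt d$ of one of the finitely many test values $D_{\alpha''}(\mu_b,x)$.* Given all the other variables, this has probability at most $C/\sqrt d$.

Summing over $k$ and $\alpha'$, the case of one unstable child has probability at most
$$\sum_{\alpha'}d\cdot u_hd^{-\alpha'}\cdot d^{-(\alpha+s-\alpha')+o(1)}\cdot d^{-1/2}=u_h\,d^{-\alpha+1/2-s+o(1)}.$$
Consequently,
$$u_{h+1}\le d^{1/2-s+o(1)}u_h+d^{2-2\alpha_*}u_h^2.$$

If $\rho\le d^{2\alpha_*-3}$ and $d$ is large, induction gives $u_h\le2^{-h}\rho$. The probability that any admissible corruption changes the block reported at the root is then at most $d^{-\alpha_*}u_t\le d^{-3}$. Adding the uncorrupted error $d^{-r_0^2/4}$ completes the proof. ∎

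## D. Proof of Theorem 5

For a partition $\Pi$ of $[q]$, let
$$\|x\|_\Pi^2=\sum_{I\in\Pi}\frac{(\sum_{i\in I}x_i)^2}{\sum_{i\in I}\pi_i}.$$
By Cauchy–Schwarz, $\|x\|_\Pi\le\|x\|$.

**Lemma 13.** *Let $\Pi$ have at least two blocks, and let $c$ equal $-\infty$ within blocks and $0$ across them. If $\|\mu_a-\mu_b\|_\Pi^2\ge8s>0$ whenever $a$ and $b$ lie in different blocks, then $Tc\ge c+s$. In particular, $\chi\ge s$.*

*Proof.* Take a route between centroids of different blocks, and project it by summing the coordinates in each block. The projection moves only along segments of price zero. Open balls of radius $\sqrt{2s}$ around projected centroids of different blocks are disjoint. By connectedness, some point on a segment of price zero projects outside all of these balls. At that point $U\ge s$. Now apply Proposition 3. ∎

We also use that a segment in the span of some directions $e_i-e_j$ can be approximated uniformly by routes with those directions and the same endpoints. We call these routes *staircases*.

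By scaling, it suffices to take $\mu_a=e_a-\pi$ and show that
$$\chi=s^*:=\frac18\max_{k<q}\Big(\frac1{\bar\pi_k}+\frac1{\pi_{k+1}}\Big).$$
Theorem 4 then gives the threshold $\beta^*=1/(2s^*)$, which is (2).

**Lower bound.** Take $\Pi=\{\{1,\dots,k\},\{k+1\},\dots,\{q\}\}$. For states in distinct blocks $I$ and $I'$, we have $\|\mu_a-\mu_b\|_\Pi^2=1/\pi(I)+1/\pi(I')$. The two heaviest blocks have masses $\bar\pi_k$ and $\pi_{k+1}$. Applying Lemma 13 for each $k$ gives $\chi\ge s^*$. Using the same price in Appendix C proves the claim made after Theorem 5 about the recovered partition.

**Upper bound.** Take $c(i,j)=\Lambda\max\{i,j\}$ for a large constant $\Lambda$. For $a<b$, let
$$v=e_b-\sum_{i<b}\frac{\pi_i}{\bar\pi_{b-1}}e_i,\qquad\text{so that}\quad\|v\|^2=\frac1{\pi_b}+\frac1{\bar\pi_{b-1}}\le8s^*.$$
Consider the path
$$\mu_a\ \to\ \mu_a+v/2\ \to\ \mu_b-v/2\ \to\ \mu_b.$$
The first and last legs have $U\le s^*$ and involve only coordinates up to $b$. Their staircases have costs at most $\Lambda b+s^*$ in the limit. The middle leg involves only coordinates below $b$, so it costs at most $\Lambda(b-1)+C\le\Lambda b$. Hence $Tc\le c+s^*$, and $\chi\le s^*$.

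**Behavior at balance.** For $q=2$, we have $\beta^*=4\pi_1\pi_2$, which is largest at the uniform distribution. Every two-state channel is a Potts channel, and directly $\chi=\|\mu_1-\mu_2\|^2/8$, since there is only one pair and one direction. This also gives Proposition 1.

Let $q\ge3$. At the uniform distribution, the $k$-th term of (2) is $4k/((k+1)q)$. Near it, the minimum is therefore attained at $k=1$, and
$$\beta^*=\pi_1+\pi_2-\frac{(\pi_1-\pi_2)^2}{\pi_1+\pi_2}.$$
Write $\pi_1=1/q+\varepsilon$, where $\varepsilon>0$ unless $\pi$ is uniform. Since $\pi_1\ge\pi_2\ge(1-\pi_1)/(q-1)$,
$$\beta^*\ge\frac2q+\frac{q-2}{q-1}\,\varepsilon-O(\varepsilon^2).$$
So the uniform distribution is a strict local minimizer. ∎

## E. Proof of Theorem 6

**Upper bound.** The pairs with $\frac18\|\mu_a-\mu_b\|^2\le\Delta$ form a connected graph, and $U\le\Delta$ on the corresponding segments. Staircases give $m_1\le\Delta$. Conversely, take a split that attains $\Delta$. The open balls of radius $\sqrt{2\Delta}$ around centroids on opposite sides are disjoint, so any route across the split contains a point with $U\ge\Delta$. Thus $\chi\le m_1=\Delta$.

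**Lower bound.** Let the centroids be generic. The directions used by any route from $\mu_a$ to $\mu_b$ form a connected graph on $[q]$, since otherwise the coordinates of $\mu_a-\mu_b$ would sum to zero on a component. An ultrametric price attains its maximum on some edge of every connected spanning graph. Hence
$$T^{h+1}0\ge m_h.\tag{12}$$
Applying $T$ gives $m_{h+2}\ge m_h+\Delta$, so $\chi\ge\Delta/2$.

By (12) and subadditivity, $T^h0\ge m_h-m_1$ for all $h$. The prices in (3) therefore satisfy $c_n-b_n\ge-m_1$, and their limit is finite. The partition recovered in Appendix C then consists of singletons.

**Sharpness.** Let $q=3$ and let $\pi$ be uniform. Let $z$ be the unit vector in the direction $e_1-e_2$, and take
$$\mu_1=0,\qquad\mu_2=\varepsilon v,\qquad\mu_3=z+\varepsilon v',$$
with $v,v'$ in the unit ball of $\mathbb R^3_0$. Then $\Delta=\frac18+O(\varepsilon)$ and $(T0)(1,2)=O(\varepsilon^2)$.

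Under the price $T0$, the segment from $0$ to $z$ costs at most $\frac18+O(\varepsilon)$. Short staircases from $0$ to $\mu_2$ and from $z$ to $\mu_3$ cost at most $\Delta+O(\varepsilon^2)$. Hence
$$\chi\le m_2/2\le\tfrac1{16}+O(\varepsilon).$$

Now rotate the configuration by a right angle in $\mathbb R^3_0$. All pairwise distances are preserved, and $z$ becomes a unit vector $z'$ parallel to $e_1+e_2-2e_3$. For $\Pi=\{\{1,2\},\{3\}\}$ we have $\|z'\|_\Pi=1$, so Lemma 13 gives
$$\chi\ge\tfrac18-O(\varepsilon).$$
Both configurations are generic for almost every $(v,v')$. Letting $\varepsilon\to0$ completes the proof. ∎
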